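# A Short Proof of Subcritical Signal Propagation in Normalization-Free Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Alekseev (2026) found that, in a mean-field transformer at initialization, the averaged partial Jacobian norm (APJN) grows as a power of depth with pre-LayerNorm, and as a stretched exponential when a tanh-like function takes the place of LayerNorm. We give a short proof of this dichotomy, with the same exponent and scale parameter. The APJN recurrence comes from following one random tangent vector. The asymptotics come from the fact that a ratio of sums is a weighted mean of the ratios of their terms. The argument also proves the convergence of the token cosine similarity, which the original derivation assumes. It gives the power law up to a convergent constant and the stretched exponential on the logarithmic scale. An example shows that the latter cannot in general be read as an equivalence of ratios, with or without the previously proposed prefactor.

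## 1 Introduction

How strongly a randomly initialized residual network amplifies gradients depends on what is applied to the input of each branch. Yang and Schoenholz (2017) showed that tanh residual networks amplify gradients by $\exp(\Theta(\sqrt{\text{depth}}))$, and that the cosine similarity of two inputs approaches a fixed point below one. Doshi et al. (2023) measured amplification by the APJN. They called this regime *subcritical*, in contrast to the *critical* power law produced by pre-LayerNorm (pre-LN).

The distinction matters for transformers because Dynamic Tanh (DyT; Zhu et al., 2025) and Dynamic erf (Derf; Chen et al., 2025) use saturating functions instead of LayerNorm. Alekseev (2026) derived both growth laws for transformers, using the symmetric token configurations of Cowsik et al. (2024) and the uniform attention of Noci et al. (2022). Attention adds a difficulty: the growth of the activation variance now depends on the cosine similarity between tokens. The original derivation computes second moments of Jacobian entries, assumes that the normalized covariances converge, and expands the recursion for the cosine at large depth and near its fixed points.

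We replace these computations by two observations. First, the APJN is the variance of a tangent vector, so it propagates by the same rule as the activations. Second, one minus the cosine is a ratio of two sums, and the ratio of their increments is asymptotically a *monotone* function of the cosine. The Stolz–Cesàro inequality then bounds the upper and lower limits of the cosine directly. No recursion for the cosine has to be expanded, and no convergence has to be assumed.

The individual tools are known. The random tangent is the trace estimator of Hutchinson (1989), which Doshi et al. and Alekseev use numerically. The sign symmetry we use for ReLU is familiar from He et al. (2015) and Hanin and Nica (2020). The difference between variance and covariance is the "metric expressivity" of Yang and Schoenholz. Convexity of Gaussian correlation maps is a standard tool for locating their fixed points (Daniely et al., 2016; Agarwal et al., 2020; see also Joudaki and Hofmann, 2024). Our last step, summing the logarithms of the layer factors, is the one used in the earlier work.

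Section 2 fixes the model and Section 3 states the results. The proofs are in the appendix.

## 2 Background and Setup

### 2.1 Transformer

There are $n$ tokens $h_s^l\in\mathbb R^d$. Block $b$ consists of layers $2b$ and $2b+1$:

$$
h_s^{l+1}=h_s^l+\begin{cases}W_O^lW_V^l\sum_{t}A^l_{st}\tilde h_t^l,& l\text{ even},\\ W_2^l\,\mathrm{ReLU}(W_1^l\tilde h_s^l),& l\text{ odd}.\end{cases}\tag{1}
$$

All weight entries are independent centered Gaussians. Those of $W_\bullet$ have variance $\sigma_\bullet^2$ divided by the number of columns. With $\sigma_{21}=\sigma_2\sigma_1$ and $\sigma_{OV}=\sigma_O\sigma_V$, we abbreviate the MLP and attention strengths as

$$
m=\tfrac12\sigma_{21}^2>0,\qquad a=\sigma_{OV}^2\ge0 .
$$

(For $m=0$, the APJN in Eq. (3) below is identically one.)

### 2.2 LayerNorm and DyT/Derf

In the LayerNorm case the feature mean is neglected, as in Alekseev (2026), so $\tilde h=\sqrt d\,h/\|h\|$. In the *tanh-like* case $\tilde h=\phi(h)$ elementwise, where $\phi$ is odd, nondecreasing, and tends to $1$ at $+\infty$. For the scale parameter to be defined, we take $\phi$ absolutely continuous with

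$$
C=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\phi'(h)^2\,dh<\infty .
$$

This covers $\tanh(\alpha h)$ and $\mathrm{erf}(\alpha h)$ for every $\alpha>0$.

### 2.3 Signal Propagation at Initialization

We work in the model in which the original asymptotic results are stated. The following collects Assumption 2.1 of Alekseev (2026), the factorization in Appendix C.2 there, and the hypotheses of Result 3.2 there.

**Assumption 2.1 (Mean-field model).**

1. *Symmetric tokens.* The quantities $q^l=\mathbb E[h_s^l\cdot h_s^l]/d$ and $p^l=\mathbb E[h_s^l\cdot h_t^l]/d$, $s\neq t$, do not depend on the positions. Initially $q^0>0$ and $0\le p^0\le q^0$.
2. *Large width.* Each pair $(h^l_{s,i},h^l_{t,i})$ is centered Gaussian with variances $q^l$ and covariance $p^l$, and feature averages are replaced by their expectations. In second moments, the Jacobian of a layer is averaged separately from that of the preceding layers.
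3. *Uniform attention.* The attention weights are the constants $A_{st}^l=1/n$. Several heads then act as one, by concatenating their matrices.
4. *Large context.* Attention contributions of order $1/n$ are dropped, as are correlations between Jacobians at different output positions.

Write $c^l=p^l/q^l$ for the cosine similarity. For tanh-like $\phi$, with $(h_1,h_2)$ the Gaussian pair in item 2, set

$$
\tilde q^l=\mathbb E\,\phi(h_1)^2,\qquad \tilde p^l=\mathbb E\,\phi(h_1)\phi(h_2),\qquad \hat q^l=\mathbb E\,\phi'(h_1)^2 .
$$

For LayerNorm, set $\tilde q^l=1$, $\tilde p^l=c^l$ and $\hat q^l=1/q^l$.

### 2.4 Averaged Partial Jacobian Norm

The APJN between blocks $b\le B$ is

$$
\mathscr J^{B,b}=\frac1{nd}\,\mathbb E\,\Big\|\frac{\partial h^{2B}}{\partial h^{2b}}\Big\|_F^2 .
$$

As functions of $b$, $\mathscr J^{b,0}$ is the *forward* APJN and $\mathscr J^{B,b}$ is the *backward* APJN.

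## 3 Theory of Signal Propagation

### 3.1 Covariance and APJN Recurrences

Let $\kappa(r)=\frac1\pi\big(\sqrt{1-r^2}+r(\pi-\arccos r)\big)$.

**Result 3.1 (Recurrences).** Under Assumption 2.1,

$$
(q^{l+1}-q^l,\;p^{l+1}-p^l)=\begin{cases}(a\tilde p^l,\;a\tilde p^l),& l\text{ even},\\ \big(m\tilde q^l,\;m\tilde q^l\kappa(\tilde p^l/\tilde q^l)\big),& l\text{ odd},\end{cases}\tag{2}
$$

and

$$
\mathscr J^{B,b}=\prod_{k=b}^{B-1}\big(1+m\,\hat q^{\,2k+1}\big).\tag{3}
$$

Appendix A derives both formulas from one identity. Everything after this is a statement about Eqs. (2) and (3), with no further approximation.

### 3.2 LayerNorm vs. tanh-Like Nonlinearity at Large Depth

Put $\tau(c)=c$ for LayerNorm and $\tau(c)=\frac2\pi\arcsin c$ for tanh-like $\phi$. The next three results form the main theorem. They correspond to Results 3.3–3.5 of Alekseev (2026).

**Result 3.2 (Variance and cosine).** For every initial condition, $c^l$ converges to a limit $c_\star$. Moreover $\tilde q^l\to1$, $\tilde p^l\to\tilde p_\star=\tau(c_\star)$, and

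$$
\frac{q^{2b}}{b}\to\nu:=m+a\tilde p_\star,\qquad c_\star=\frac{m\,\kappa(\tau(c_\star))+a\,\tau(c_\star)}{m+a\,\tau(c_\star)} .\tag{4}
$$

For LayerNorm, the only solution of this equation in $[0,1]$ is $1$. For tanh-like $\phi$ there is exactly one other solution. It lies in $(0,1)$, and it is the limit if and only if $p^0<q^0$.

**Result 3.3 (Pre-LN: power law).** For LayerNorm there are $K,\eta>0$ such that, as $b\to\infty$ and uniformly in $B>b$,

$$
\mathscr J^{b,0}=Kb^{\zeta}\big(1+O(b^{-\eta})\big),\qquad \mathscr J^{B,b}=\Big(\frac Bb\Big)^{\zeta}\big(1+O(b^{-\eta})\big),
$$

where

$$
\zeta=\frac{\frac12\sigma_{21}^2}{\frac12\sigma_{21}^2+\sigma_{OV}^2}.
$$

**Result 3.4 (tanh-like nonlinearities: stretched exponential).** For tanh-like $\phi$, as $b\to\infty$ and uniformly in $B>b$,

$$
\mathscr J^{b,0}=e^{(1+o(1))\sqrt{b/\lambda}},\qquad \mathscr J^{B,b}=e^{(1+o(1))(\sqrt B-\sqrt b)/\sqrt\lambda},
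$$

where

$$
\lambda^{-1}=\frac{C^2\sigma_{21}^4}{\frac12\sigma_{21}^2+\sigma_{OV}^2\tilde p_\star}.
$$

The proofs are in Appendix B.

**Comparison with the original statement.** Alekseev assumes that $\tilde q^l$ and $\tilde p^l$ converge, and selects the limit by local stability. Result 3.2 removes the assumption and identifies the exceptional initial conditions.

The original growth laws are written with the symbol $\sim$ and derived through $\log\mathscr J$. Result 3.3 shows that the power law also holds as a ratio, up to the constant $K$. The stretched exponential has to be read logarithmically, as in Result 3.4. Appendix D.1.2 of the original paper proposes a further prefactor $b^{-1/(8\lambda)}$. We do not claim that refinement, because it is false in general (Appendix C).

## 4 Conclusion

Both architectures have linearly growing variance, with a slope determined by one monotonicity argument. They differ in whether $\hat q$ decays as $q^{-1}$ or as $q^{-1/2}$. Comparing the increments of $\log\mathscr J$ with those of $\log b$ or $\sqrt b$ then gives the two growth laws.

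**Limitations.** Like the original theorem, ours concerns the model of Assumption 2.1. Uniform attention is an idealization: under the standard scaling, attention scores remain random at infinite width (Zhu and Li, 2026). We do not treat two side topics of the original appendix, namely the recurrence that retains cross-positional Jacobian correlations and the exact convergence rate of the cosine. Neither is needed for the theorem.

# Appendix

Appendices A and B contain the whole proof. Appendix C concerns only the prefactor.

The proof quotes three classical identities for standard Gaussians $X,Y$ with correlation $c$.

- **(G1)** $\mathbb E[\mathrm{ReLU}(X)\,\mathrm{ReLU}(Y)]=\kappa(c)/2$ (Cho and Saul, 2009).
- **(G2)** $\mathbb E[\operatorname{sgn}X\operatorname{sgn}Y]=\frac2\pi\arcsin c$ (Sheppard, 1899).
- **(G3)** For bounded measurable $f$, $\mathbb E[f(X)f(Y)]=\sum_{j\ge0}f_j^2c^j$, where the $f_j$ are the coefficients of $f$ in the orthonormal Hermite basis (Mehler's formula; see Daniely et al., 2016).

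Since $\kappa(1)=1$ and $\kappa'(r)=\frac12+\frac1\pi\arcsin r$, we also have

$$
\tfrac12(1-r)\le1-\kappa(r)<1-r\qquad(0\le r<1).\tag{5}
$$

## A Covariance and APJN Propagation

This section proves Result 3.1. Let $\langle x,y\rangle$ be $\mathbb E[x\cdot y]$ divided by the dimension. For a weight matrix $W$ of scale $\sigma$, independent of $(x,y,z)$,

$$
\langle Wx,Wy\rangle=\sigma^2\langle x,y\rangle,\qquad\langle Wx,z\rangle=0 .\tag{6}
$$

Each layer therefore adds the second moments of its branch to those of the residual stream.

**Activations.** Attention adds $an^{-2}\sum_{s,t}\langle\tilde h_s,\tilde h_t\rangle=a\tilde p+O(1/n)$ to both $q$ and $p$. In the MLP, corresponding coordinates of $W_1\tilde h_s$ and $W_1\tilde h_t$ are Gaussian with variance $\sigma_1^2\tilde q$ and correlation $\tilde p/\tilde q$. Applying (6) and (G1) gives Eq. (2).

**Tangents.** Take an independent standard Gaussian $u\in\mathbb R^{nd}$ and put $v^l=(\partial h^l/\partial h^{2b})\,u$. Then $\langle v^{2B},v^{2B}\rangle=\mathscr J^{B,b}$.

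Let $\tilde v_s=D_sv_s$, where $D_s$ is the Jacobian of $h_s\mapsto\tilde h_s$. This matrix is either $\operatorname{diag}\phi'(h_s)$ or $q^{-1/2}$ times the projection onto $h_s^\perp$. In both cases $\mathbb E[D_s^\top D_s]=\hat qI$ at large width, so item 2 of the assumption gives $\langle\tilde v_s,\tilde v_s\rangle=\hat q\langle v_s,v_s\rangle$.

By (6), attention adds $an^{-2}\sum_{t,t'}\langle\tilde v_t,\tilde v_{t'}\rangle$ to $\langle v_s,v_s\rangle$. The diagonal and off-diagonal parts of this sum are the two contributions dropped in item 4. With $w$ a row of $W_1$, the MLP adds

$$
\sigma_2^2\,\mathbb E\big[\mathbf 1\{w\cdot\tilde h_s>0\}(w\cdot\tilde v_s)^2\big]=\tfrac12\sigma_2^2\,\mathbb E(w\cdot\tilde v_s)^2=m\hat q\,\langle v_s,v_s\rangle ,
$$

where the first equality is the symmetry $w\mapsto-w$. This is Eq. (3). Since $b$ was arbitrary, it covers the forward and backward APJNs together. ∎

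## B Large-Depth Asymptotics

Write $\Delta x_b=x_{b+1}-x_b$. If $x_b$ is strictly increasing and $y_b$ is any real sequence, then

$$
\frac{y_B-y_b}{x_B-x_b}\ \text{ is a weighted mean of }\ \frac{\Delta y_k}{\Delta x_k},\quad b\le k<B,\tag{7}
$$

with weights $\Delta x_k$. If also $x_b\to\infty$, letting $B\to\infty$ and then $b\to\infty$ gives the Stolz–Cesàro inequality

$$
\liminf\frac{\Delta y_b}{\Delta x_b}\le\liminf\frac{y_b}{x_b}\le\limsup\frac{y_b}{x_b}\le\limsup\frac{\Delta y_b}{\Delta x_b}.\tag{8}
$$

### B.1 Limit of the Cosine

This section proves Result 3.2.

**1. Saturation.** If $0\le p\le q$, then $0\le\tilde p\le\tilde q\le1$, by (G3) in the tanh-like case. So Eq. (2) preserves $0\le p^l\le q^l$ and has bounded nonnegative increments. Since $\tilde q$ is a positive nondecreasing function of $q$, every MLP layer adds at least $m\tilde q^0$ to $q$. Hence $q^l\to\infty$ and $c^{l+1}-c^l\to0$. Moreover

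$$
\tilde q^l\to1,\qquad\tilde p^l-\tau(c^l)\to0 .\tag{9}
$$

For LayerNorm there is no error in (9). For tanh-like $\phi$, (G2) bounds both errors by $2\,\mathbb E|\phi(\sqrt{q^l}X)-\operatorname{sgn}X|$, which tends to zero by dominated convergence.

**2. Upper and lower limits.** At the input of the $b$th MLP, set

$$
x_b=q^{2b+1},\qquad y_b=q^{2b+1}-p^{2b+1},\qquad r_b=\tau(c^{2b+1}).
$$

Let $c(r)$ be the inverse of $\tau$, so that $y_b/x_b=1-c(r_b)$. Attention leaves $q-p$ unchanged, so Eq. (2) and step 1 give

$$
\Delta x_b=m+ar_b+o(1),\qquad\frac{\Delta y_b}{\Delta x_b}=R(r_b)+o(1),\qquad R(r)=\frac{m(1-\kappa(r))}{m+ar}.\tag{10}
$$

The function $R$ is continuous and decreasing on $[0,1]$. With $r_-=\liminf r_b$ and $r_+=\limsup r_b$, inequality (8) therefore says

$$
R(r_+)\le1-c(r_+)\le1-c(r_-)\le R(r_-).
$$

Define

$$
F(r)=(m+ar)\big(1-c(r)-R(r)\big)=m\big(\kappa(r)-c(r)\big)+ar\big(1-c(r)\big).
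$$

The fixed-point equation in (4) is $F(\tau(c_\star))=0$, and we have shown that

$$
F(r_-)\le0\le F(r_+).\tag{11}
$$

If convergence is assumed, as in the original statement, (11) is already the fixed-point equation. Steps 3 and 4 prove convergence and identify the root.

**3. The sign of $F$.** For LayerNorm, $c(r)=r$, so $F>0$ on $[0,1)$ by (5), and $F(1)=0$. Thus (11) forces $r_-=1$, and $r_b\to1$.

For tanh-like $\phi$, put $\theta=\pi r/2$. Then $c(r)=\sin\theta$ and

$$
F'(r)=m\big(\kappa'(r)-\tfrac\pi2\cos\theta\big)+a\big(1-\sin\theta-\theta\cos\theta\big).
$$

This is convex on $[0,1]$, because $\kappa'$ is convex while $\cos\theta$, $\sin\theta$ and $\theta\cos\theta$ are concave on $[0,\pi/2]$. As $F(1)=0$, the function

$$
\frac{F(r)}{1-r}=-\int_0^1F'\big(r+(1-r)z\big)\,dz
$$

is concave. It equals $m/\pi$ at $r=0$ and tends to $-F'(1)=-m$ as $r\to1$. So there is an $r_\star\in(0,1)$ with $F>0$ on $[0,r_\star)$, $F(r_\star)=0$, and $F<0$ on $(r_\star,1)$.

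By (11), $r_-\ge r_\star$, and either $r_+\le r_\star$ or $r_+=1$. Hence $r_b\to r_\star$ unless $r_+=1$.

**4. Distinct tokens stay apart (tanh-like case).** If $p^0=q^0$, Eq. (2) gives $c^l\equiv1$. Suppose $p^0<q^0$. Then $y_b\ge y_0>0$, and we show that $r_+<1$.

Let $N_q(\varepsilon)$ be the value of $\tilde q-\tilde p$ at variance $q$ and cosine $1-\varepsilon$. By (G3), $N_q$ is concave and nondecreasing on $[0,1]$, with $N_q(0)=0$. Put $\varepsilon_b=y_b/x_b$. For any $\delta\in(0,1)$, Eqs. (2) and (5) give

$$
\Delta y_b\ge\frac m2N_{x_b}(\varepsilon_b)\ge\frac{mN_{x_b}(\delta)}{2\delta}\min(\varepsilon_b,\delta).
$$

By the bound in step 1, the coefficient on the right tends to $m\arccos(1-\delta)/(\pi\delta)$ as $b\to\infty$. This limit diverges as $\delta\to0$, so fix $\delta$ for which it exceeds $m+a$. Since $\Delta x_b\le m+a$, we get $\Delta y_b/\Delta x_b\ge\min(\varepsilon_b,\delta)$ for all $b$ from some $b_0$ on.

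Now $\varepsilon_{b+1}$ is a weighted mean of $\varepsilon_b$ and $\Delta y_b/\Delta x_b$, so $\varepsilon_{b+1}\ge\min(\varepsilon_b,\delta)$. By induction, $\varepsilon_b\ge\min(\varepsilon_{b_0},\delta)>0$ for $b\ge b_0$. This proves $r_+<1$.

In every case $r_b$ converges to the stated zero of $F$. Step 1 then gives the limits of $c^l$, $\tilde q^l$ and $\tilde p^l$. By (10), $\Delta x_b\to\nu$, so $x_b/b\to\nu$ and $q^{2b}/b\to\nu$. ∎

### B.2 Growth of the APJN

This section proves Results 3.3 and 3.4. For LayerNorm, $q\hat q=1$. For tanh-like $\phi$, monotone convergence gives

$$
\sqrt q\,\hat q=\frac1{\sqrt{2\pi}}\int\phi'(h)^2e^{-h^2/(2q)}\,dh\to C\qquad(q\to\infty).
$$

Put $L_b=\log\mathscr J^{b,0}$. By Eq. (3), $\Delta L_b=\log(1+m\hat q^{\,2b+1})$ and $\log\mathscr J^{B,b}=L_B-L_b$. Since $x_b/b\to\nu$,

$$
\frac{\Delta L_b}{\Delta\log b}\to\frac m\nu=\zeta\quad\text{(LayerNorm)},\qquad\frac{\Delta L_b}{\Delta\sqrt b}\to\frac{2mC}{\sqrt\nu}=\frac1{\sqrt\lambda}\quad\text{(tanh-like)}.
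$$

Now (8) gives the forward laws on the logarithmic scale, and (7) gives the backward laws uniformly in $B>b$. This proves Result 3.4, and shows that $\mathscr J^{b,0}=b^{\zeta+o(1)}$ for LayerNorm.

**The constant in Result 3.3.** For LayerNorm, Eqs. (2) and (5) give $y_{b+1}\le(1+m/x_b)\,y_b$, so $y_b\le y_0\,\mathscr J^{b,0}$. Therefore

$$
\Delta x_b=\nu-a\,\frac{y_{b+1}}{q^{2b+2}}=\nu+O(b^{-\eta}),
$$

for any $\eta\in(0,1-\zeta)$ if $a>0$, and any $\eta\in(0,1)$ if $a=0$. Hence $x_b=\nu b+O(b^{1-\eta})$ and $\Delta(L_b-\zeta\log b)=O(b^{-1-\eta})$. Summing gives $L_b=\zeta\log b+\log K+O(b^{-\eta})$ for some $K>0$, which yields both formulas. ∎

## C The Power-Law Prefactor

For tanh-like $\phi$, let $z_k=m\hat q^{\,2k+1}$. Appendix B.2 shows that $z_k\sqrt k\to1/(2\sqrt\lambda)$, so $k\big(z_k-\log(1+z_k)\big)\to1/(8\lambda)$. By (7),

$$
\mathscr J^{B,b}=\Big(\frac Bb\Big)^{-\frac1{8\lambda}+o(1)}\exp\sum_{k=b}^{B-1}z_k .
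$$

In this form the prefactor of Alekseev (2026) is always valid. However, replacing $z_k$ by its leading term inside the sum can change the power of $b$.

**Result C.1 (A different prefactor for Derf).** Let $\phi(h)=\mathrm{erf}(\alpha h)$, and suppose that $a=0$ or $p^0=q^0$. Then, with $\zeta=m/(m+a)$ and some $K>0$,

$$
\mathscr J^{b,0}=(K+o(1))\;b^{\frac{4\zeta}{\pi^2}-\frac1{8\lambda}}\;e^{\sqrt{b/\lambda}} .
$$

*Proof.* Here $C=2\alpha/\pi$. Put $\omega=2/(\pi\alpha)$. The arcsine formula of Williams (1996) and a Gaussian integral give

$$
\tilde q=\frac2\pi\arcsin\frac{2\alpha^2q}{1+2\alpha^2q}=1-\frac\omega{\sqrt q}+O(q^{-3/2}),
$$

$$
\hat q=\frac{4\alpha^2}{\pi\sqrt{1+4\alpha^2q}}=\frac C{\sqrt q}+O(q^{-3/2}).
$$

Under either hypothesis, $a\tilde p^l=a\tilde q^l$ and $\nu=m+a$. Thus $\Delta x_b=\nu(1-\omega x_b^{-1/2})+O(b^{-3/2})$. Summing gives $x_b=\nu b+O(\sqrt b)$. Substituting this back and summing again gives $x_b=\nu b-2\omega\sqrt{\nu b}+O(\log b)$. Hence

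$$
x_b^{-1/2}=\frac1{\sqrt{\nu b}}+\frac\omega{\nu b}+O(b^{-3/2}\log b),
$$

and

$$
\Delta L_b=\frac1{2\sqrt{\lambda b}}+\Big(\frac{mC\omega}{\nu}-\frac1{8\lambda}\Big)\frac1b+O(b^{-3/2}\log b).
$$

The error is summable and $mC\omega/\nu=4\zeta/\pi^2$, which proves the formula. ∎

In this example, the ratio of $\mathscr J^{b,0}$ to $b^{-1/(8\lambda)}e^{\sqrt{b/\lambda}}$ diverges. Its ratio to $e^{\sqrt{b/\lambda}}$ tends to $0$ or $\infty$ for all but one value of $\alpha$.
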